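# The Price of Compromise in Decentralized Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized multi-objective algorithm of Blondin and Hale, each agent proposes a vector of priorities, and the average of these proposals sets both the team's objective and its communication weights. This paper asks whether the team must be fast when every proposal, adopted unanimously, would be fast. Suppose that each of $m$ proposals has relaxation time at most $T$. The worst relaxation time of their average is shown to have a threshold at $T=2$. As $m\to\infty$, it tends to $T/(2-T)$ if $T<2$, and it is asymptotic to $mT^2/8$ if $T\ge2$. The networks on which compromise never slows the team are characterized, and on every other network the worst case is quadratic in $T$. With optimal communication weights, the worst case has order $T\log T$. The analysis also replaces the algorithm's known exponential dependence on the number of agents by a sharp polynomial bound.

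## 1 Introduction

Many distributed optimization algorithms alternate local gradient steps with averaging among neighbors [1]. When the averaging matrix is only row-stochastic, its stationary distribution weights the agents' objectives and thereby selects a Pareto optimal point [2]. Blondin and Hale [3, 4] let the agents negotiate this selection. Each agent proposes priorities for all objectives, the proposals are averaged, and each agent weights a neighbor's iterate by that neighbor's current priority.

Priorities therefore affect speed as well as the solution. The rate in [4] is governed by $\beta=(1-\eta^{m-1})^{1/(m-1)}$, where $m$ is the number of agents and $\eta$ is the smallest entry of any proposal. This bound ties the team's speed to its least favorable proposal, which suggests that agents can protect the team by vetting their own choices. This paper asks whether that holds for the true rates. *If every proposal would give fast convergence when adopted by everyone, how slow can the compromise be?*

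Spectral convergence bounds for one prescribed weight vector were recently sharpened in [5]. The matrix arising here is the vertex-weighted Laplacian of Chung and Langlands [6]. For uniform weights, Fiedler [7] bounded its spectral gap by connectivity and degree, and the graphs attaining his vertex-connectivity bound are characterized in [8]. Vertex-weighted spectral bounds appear in [9]. Gap bounds for mixtures of distributions typically require the components to overlap [10], whereas proposals may have disjoint supports. The fastest chain with a given stationary distribution is studied in [11]–[14]. To our knowledge, the loss caused by averaging priorities has not been studied.

Speed is measured by the relaxation time, which is shown to be the exact constant in the agents' asymptotic disagreement. The results are as follows.

- The team's relaxation time is at most $(m-3)/(4\kappa^2)+2/\kappa$, where $\kappa\ge\eta$ is the least total priority of a set of agents that disconnects the network. The leading constant is sharp. The corresponding factor $1/(1-\beta)$ in [4] is at least $\eta^{-(m-1)}$.
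- If all proposals have relaxation time at most $T$, the worst compromise is asymptotic to $T/(2-T)$ for $T<2$ and to $mT^2/8$ for $T\ge2$.
- On each fixed network, compromise is either always harmless or can cost order $T^2$. An explicit graph condition decides which.
- If communication weights are chosen optimally for the same compromise, the worst case has order $T\log T$, independently of $m$.

Section 2 introduces notation, and Section 3 states the problem and the update law. Section 4 proves the results, Section 5 evaluates two examples, and Section 6 concludes. Lemmas are proved in the Appendix.

## 2 Graph theory and priority-weighted interactions

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,m\}$, with $m\ge3$. The neighbors of $i$ form the set $N(i)$, and $N[i]=N(i)\cup\{i\}$. A *priority vector* is a probability vector $w$ on $V$. We write $w(Z)=\sum_{i\in Z}w_i$, and $\mathbb E_w$ denotes the $w$-weighted mean.

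A *separator* is a set of vertices whose deletion disconnects $G$. Define
$$\kappa(w)=\min\{w(Z): Z\text{ is a separator}\},$$
with $\kappa(w)=1$ if $G$ is complete. The function $\kappa$ is concave. Since either $N[i]=V$ or $N(i)$ is a separator,
$$w(N[i])\ge\kappa(w)\quad\text{for all } i. \tag{1}$$

For $z\in\mathbb R^m$, let $(L_wz)_i=\sum_{j\in N(i)}w_j(z_i-z_j)$, and set
$$\mathcal E_w(z)=\sum_{\{i,j\}\in E}w_iw_j(z_i-z_j)^2,\qquad \operatorname{Var}_w(z)=\sum_{i<j}w_iw_j(z_i-z_j)^2 .$$
For vector-valued $z$, the squares are squared Euclidean norms.

If $w$ is positive, $L_w$ is self-adjoint in $\ell^2(w)$, with quadratic form $\mathcal E_w\le\operatorname{Var}_w$. Its eigenvalues therefore lie in $[0,1]$. The second smallest is the *gap* $\gamma(w)$, and $\tau(w)=1/\gamma(w)$ is the *relaxation time*. The gap is the best constant in
$$\mathcal E_w(z)\ge\gamma(w)\operatorname{Var}_w(z). \tag{2}$$

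Both $\gamma$ and inequality (2) extend continuously to vectors with zero entries. If $w$ has support $U$ with $|U|\ge2$, then $L_w$ is block triangular, and
$$\gamma(w)=\min\Big\{\gamma_{G[U]}(w),\ \min_{i\notin U}w(N(i))\Big\}, \tag{3}$$
where $\gamma_{G[U]}$ is the gap on the induced subgraph. Zero entries simplify the examples below. Each example can be made positive with an arbitrarily small change in all relaxation times.

## 3 Multi-agent compromise model

### 3.1 Problem Formulation

Agent $i$ holds an objective $f_i$ and proposes a priority vector $u^i$. The *compromise* is $\bar w=\frac1m\sum_iu^i$, and the team seeks to minimize $\sum_i\bar w_if_i$ over a set $X$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $C^1$, and $X$ is a non-empty compact convex set. The step sizes satisfy $\alpha_k>0$, $\alpha_k\to0$, and $\alpha_{k+1}/\alpha_k\to1$.

**Problem 1.** For $T\ge1$, determine
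$$\Psi_m(T)=\sup\{\tau(\bar w):\ \tau(u^i)\le T\text{ for all } i\},$$
where the supremum is over connected graphs on $m$ vertices and proposals $u^1,\dots,u^m$.

### 3.2 Update Law

Starting from $w^i(0)=u^i$, the algorithm of [4] is
$$w^i(k+1)=w^i(k)+c\sum_{j\in N(i)}\big(w^j(k)-w^i(k)\big),$$
$$x^i(k+1)=P_X\Big[x^i(k)+\sum_{j\in N(i)}w^i_j(k)\big(x^j(k)-x^i(k)\big)-\alpha_k\nabla f_i(x^i(k))\Big].$$
Here $P_X$ is the projection onto $X$, and $0<c<1/\Delta_{\max}$, where $\Delta_{\max}$ is the maximum degree. Every $w^i(k)$ converges geometrically to $\bar w$, so the averaging matrix converges geometrically to $I-L_{\bar w}$.

The next lemma, a standard perturbation argument, connects Problem 1 to the iterates.

**Lemma 3.1.** Let Assumption 1 hold and let $\bar w$ be positive. Put $\sigma(k)^2=\operatorname{Var}_{\bar w}(x(k))$ and $\Lambda^2=\sum_i\bar w_i\max_X\|\nabla f_i\|^2$. Then
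$$\limsup_{k\to\infty}\sigma(k)/\alpha_k\le\Lambda\,\tau(\bar w).$$
For every graph and all such proposals, equality holds for some problem with $\Lambda=1$.

*Proof.* See Appendix.

Thus $\tau(\bar w)$ is the team's exact worst-case disagreement constant, and $\tau(u^i)$ is the constant it would have if everyone adopted proposal $i$.

## 4 Convergence rates under compromise

The first lemma routes a flow between the extreme entries of an eigenvector. Disjoint paths between such entries are a known tool for unweighted graphs, e.g., [15]. Here the priorities serve as vertex capacities.

**Lemma 4.1.** Let $w$ be positive, $g=\gamma(w)$, and $\kappa=\kappa(w)$. Shift and scale an eigenvector for $g$ to obtain $z$ with $\min z=z_a=-1$ and $\max z=z_b=1$. Then $\mathcal E_w(z)=g\operatorname{Var}_w(z)$, and the following hold.

(a) We have
$$\sum_{j\in N[a]}w_j(1+z_j)+\sum_{j\in N[b]}w_j(1-z_j)=2g. \tag{4}$$

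(b) There are paths $P$ with weights $\phi_P\ge0$ summing to $\kappa$, such that the paths through any vertex $i$ have total weight at most $w_i$. Each path meets $N[a]$ exactly in its first vertex and $N[b]$ exactly in its last. Single-vertex paths are allowed.

(c) Let $\varepsilon_P=2-z_{\mathrm{last}(P)}+z_{\mathrm{first}(P)}$. For each *upward* edge $(i,j)$, meaning $z_i<z_j$, let $F_{ij}$ be the total weight of paths stepping from $i$ to $j$, and let $R_{ij}=F_{ij}^2/(w_iw_j)$. Then $\sum_jR_{ij}\le1$ for each $i$, $\sum_iR_{ij}\le1$ for each $j$, and
$$\sum_P\phi_P\varepsilon_P\le2g,\qquad \sum_{(i,j)}F_{ij}(z_j-z_i)\ge2(\kappa-g). \tag{5}$$

*Proof.* See Appendix.

**Theorem 4.1.** For every priority vector, $g=\gamma(w)$ and $\kappa=\kappa(w)$ satisfy
$$2\kappa-1\le g\le\kappa,\qquad 4(\kappa-g)^2\le(m-3)g. \tag{6}$$
Consequently, when $\kappa>0$,
$$\frac1\kappa\le\tau(w)\le\frac{m-3}{4\kappa^2}+\frac2\kappa. \tag{7}$$
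For each $m\ge4$, the coefficient $(m-3)/4$ is best possible.

*Proof.* By continuity, assume $w$ is positive. If $G$ is complete, then $g=\kappa=1$. Otherwise, let $Z$ be a separator. Choose a nonzero $y$ with $\mathbb E_wy=0$ that vanishes on $Z$ and is constant on each component of $G-Z$. Then $\mathcal E_w(y)\le w(Z)\operatorname{Var}_w(y)$, so $g\le\kappa$. By (4) and (1),
$$g\ge w(N[a]\cap N[b])\ge2\kappa-1.$$

No step of a path in Lemma 4.1 starts in $N[b]\cup\{a\}$. This set has at least three elements unless $N[b]=\{a,b\}\subseteq N[a]$, in which case the paths have no steps. Hence $\sum R_{ij}\le m-3$. By (5) and Cauchy–Schwarz,
$$2(\kappa-g)\le\sqrt{(m-3)\,\mathcal E_w(z)}\le\sqrt{(m-3)g}.$$
This proves (6). Expanding the square and dropping $g^2$ gives (7).

For sharpness, take a path whose interior vertices have priority $\kappa$ and whose ends share the remainder equally. Let $y$ increase linearly from $0$ to $1$ on the interior, with each end equal to its neighbor. Then $\mathcal E_w(y)=\kappa^2/(m-3)$, while $\operatorname{Var}_w(y)\to1/4$ as $\kappa\to0$. $\square$

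The bounds $2\kappa-1\le g\le\kappa$ are weighted forms of Fiedler's inequalities [7], and the contribution is the last inequality in (6). Since $\kappa(\bar w)\ge\eta$, the worst relaxation time for $m\ge4$ is asymptotic to $(m-3)/(4\eta^2)$ as $\eta\to0$. For a fixed team size, small priorities are harmful only when they fall on an entire separator.

The sharp constant in Problem 1 needs two further lemmas. For a probability measure $\nu$ on $[-1,1]$ and a random variable $\xi$ with law $\nu$, define
$$B(\nu)=\min\Big\{\tfrac12\operatorname{Var}\xi,\ \min_{|s|\le1}\operatorname{Var}|\xi-s|\Big\},\qquad H(\nu)=\sqrt{\operatorname{Var}\xi}+\theta_0\sqrt{B(\nu)},$$
where $\theta_0=1-1/\sqrt2$. The functional $H$ is continuous under weak convergence.

**Lemma 4.2.** Fix $z\in[-1,1]^m$ and let
$$S(u)=\sum_i\Big(u_i\sum_{j\in N(i)}u_j(z_i-z_j)^2\Big)^{1/2}.$$
Then $S$ is concave, and $S(u)\le\sqrt{2m\,\mathcal E_u(z)}$. If $\gamma(u)\ge\theta$ and $\nu$ is the law of $z$ under $u$, then $S(u)\ge2\sqrt\theta\,H(\nu)$.

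*Proof.* See Appendix.

**Lemma 4.3.** Let $|t|<1$ and $0<\theta(1+|t|)<\theta_0$. Put $D=2+2t^2/3$ and $\lambda=\sqrt{2/3-\theta}$. If $\nu$ gives mass at least $\theta$ to each of $-1$, $t$, and $1$, then
$$H(\nu)\ge\sqrt{\theta D}\,\Big(\lambda+\frac{q(\nu)}\lambda\Big),\qquad\text{where } q(\nu)=\frac{\mathbb E(\xi-t/3)^2}{D}. \tag{8}$$

*Proof.* See Appendix.

The following theorem is the main result.

**Theorem 4.2.**

(a) If $1\le T<2$, then $\Psi_m(T)\le T/(2-T)$ for all $m$, and
$$\lim_{m\to\infty}\Psi_m(T)=\frac{T}{2-T}.$$

(b) If $T\ge2$, then $\frac{m-5}{8}T^2\le\Psi_m(T)\le\frac{m-3}4T^2+2T$ for all $m\ge8$, and
$$\lim_{m\to\infty}\frac{\Psi_m(T)}m=\frac{T^2}8.$$

*Proof.* **Step 1: upper bounds for finite $m$.** By concavity and (6),
$$\kappa(\bar w)\ge\frac1m\sum_i\kappa(u^i)\ge\frac1T.$$
Theorem 4.1 now gives both upper bounds. This also settles $T=1$.

**Step 2: lower bounds.** Let $\theta=1/T$, $m\ge8$, and $n=\lfloor(m-2)/2\rfloor$. Take two cliques $V_1$ and $V_2$ joined by a matching $b_lc_l$, $l=1,\dots,n$, with $b_l\in V_1$ and $c_l\in V_2$. Such graphs are standard examples in the study of fastest mixing [13]. Assign each of the $m$ agents to a matching edge, so that edge $l$ receives $n_l\in\{2,3\}$ agents. At most three edges receive three agents, so $\sum_ln_l^2\le2m+9$.

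For (a), let the cliques cover all vertices except a hub, which is adjacent to everyone. An agent assigned to $l$ gives priority $2\theta-1$ to the hub and $1-\theta$ to each of $b_l$ and $c_l$. By (3), this proposal has gap $\theta$. Testing (2) with $\mathbf 1_{V_1}-\mathbf 1_{V_2}$ gives
$$\gamma(\bar w)\le2\theta-1+2(1-\theta)\frac{2m+9}{m^2},$$
which proves (a).

For (b), let the cliques cover $V$ and contain unmatched vertices $b_0\in V_1$ and $c_0\in V_2$. An agent assigned to $l$ gives priority $\theta$ to each of $b_l$ and $c_l$. The remaining $1-2\theta$ goes to $b_0$ for $\lfloor m/2\rfloor$ of the agents, and to $c_0$ for the others.

Each support is an edge or a three-vertex path whose middle vertex has priority $\theta$. By (6) with three vertices and by (3), each proposal has gap at least $\theta$. For $y=\mathbf 1_{V_1}$,
$$\mathcal E_{\bar w}(y)\le\theta^2\frac{2m+9}{m^2},\qquad\operatorname{Var}_{\bar w}(y)\ge\frac{1-m^{-2}}4.$$
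Therefore
$$\tau(\bar w)\ge\frac{m^2-1}{4(2m+9)}T^2\ge\frac{m-5}8T^2.$$

**Step 3: the sharp upper bound in (b).** Now fix any $0<\theta<1/T$. By continuity, for each $m$ there are a graph and positive proposals with gaps at least $\theta$, whose average $w$ satisfies $\tau(w)\ge\Psi_m(T)-1$. Let $g=\gamma(w)$, which tends to $0$ by Step 2. It suffices to prove
$$\liminf_{m\to\infty} mg\ge8\theta^2 \tag{9}$$
and then let $\theta\uparrow1/T$.

Take $z$ from Lemma 4.1. Pass to a subsequence along which $mg$ tends to its lower limit and the law of $z$ under $w$ converges weakly to a measure $\pi$.

*Case 1: $\theta_0(1-|t|)\le\theta(1-t^2)$ for every $t$ in the support of $\pi$.*

Call an upward edge *crossing* if $z_i\le0<z_j$. Charge $R_{ij}$ to $i$ if $z_i\le0$, and to $j$ if $z_j>0$. Crossing edges are charged twice, other upward edges once, and each vertex receives at most $1$. Cauchy–Schwarz gives
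$$\sqrt{m\,\mathcal E_w(z)}\ge\sum_{\text{upward}}F_{ij}(z_j-z_i)+(\sqrt2-1)\sum_{\text{crossing}}F_{ij}(z_j-z_i). \tag{10}$$

The crossing steps of a path $P$ increase $z$ by a total of at least
$$2-\sum_{i\in P}(1-|z_i|)-2\varepsilon_P.$$
Indeed, a crossing step increases $z$ by $|z_i|+|z_j|$, and a path with no crossing step has $\varepsilon_P\ge1$. Summing over paths, the last sum in (10) is at least $2\kappa(w)-\mathbb E_w(1-|z|)-4g$.

Let $M=\mathbb E_wz^2$. Using (5), $\kappa(w)\ge\theta$, and $\sqrt2-1=\sqrt2\,\theta_0$, we obtain
$$\sqrt{m\,\mathcal E_w(z)}\ge\sqrt2\,\big(2\theta-\theta_0\mathbb E_w(1-|z|)\big)-4g\ge\sqrt2\,\theta(1+M)-o(1).$$
Since $\mathcal E_w(z)\le gM\le g(1+M)^2/4$, inequality (9) follows.

*Case 2: the condition of Case 1 fails at some $t$ in the support of $\pi$.*

Then $|t|<1$ and $\theta(1+|t|)<\theta_0$. We claim that for each $s\in\{-1,t,1\}$ there is a vertex $v$, depending on $m$, with
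$$\sum_{j\in N[v]}w_j|z_j-s|\to0. \tag{11}$$
For $s=\pm1$, this follows from (4). For $s=t$, note that
$$\sum_vw_v\sum_{j\in N[v]}w_j(z_j-z_v)^2=2\mathcal E_w(z)\to0.$$
The vertices with $z_v$ in any fixed neighborhood of $t$ have weight bounded away from zero for large $m$. A diagonal choice therefore gives $v$ with $z_v\to t$ and with inner sum tending to zero. This proves (11).

The sums in (11) are linear in $w$. By Markov's inequality, they remain uniformly $o(1)$ when $w$ is replaced by $u^i$, for all but $o(m)$ agents. Moreover, $u^i(N[v])\ge\theta$ by (1) and (6). Hence every weak limit of the laws of $z$ under these proposals has mass at least $\theta$ at each of $-1$, $t$, and $1$. By compactness and the continuity of $H$ and $q$, these laws satisfy (8) up to a uniform $o(1)$.

Let $\bar q=\mathbb E_w(z-t/3)^2/D$. The functional $q$ is linear and bounded, and $S\ge0$ for the exceptional agents. Lemma 4.2 therefore yields
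$$S(w)\ge\frac1m\sum_iS(u^i)\ge2\theta\sqrt D\,(\lambda+\bar q/\lambda)-o(1).$$
Since $\operatorname{Var}_w(z)\le D\bar q$, it also yields
$$S(w)\le\sqrt{2mgD\bar q}\le\tfrac12\sqrt{2mgD}\,(\lambda+\bar q/\lambda).$$
Thus $\sqrt{2mg}\ge4\theta-o(1)$, which is (9). $\square$

The threshold has a simple interpretation. When $T<2$, every closed neighborhood holds more than half of the compromise priority, so any two of them overlap in positive weight. From $T=2$ on, different agents can rely on different links across the same cut. A link carries the product of its endpoints' priorities, so averaging dilutes all of these links.

The next theorem treats one network at a time. Call $G$ *safe* if each connected component of its complement that has at least two vertices induces a disconnected subgraph of $G$. Complete multipartite graphs, including stars, are safe. A graph with connected complement is not.

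**Theorem 4.3.**

(a) If $G$ is safe, then $\gamma=\kappa$. Hence $\gamma$ is concave, and $\tau(\bar w)$ is at most the harmonic mean of $\tau(u^1),\dots,\tau(u^m)$.

(b) If $G$ is not safe, then for every $T\ge2m^3$ there are proposals on $G$ with $\tau(u^i)\le T$ and $\tau(\bar w)\ge T^2/(9m^6)$.

*Proof.* (a) Assume $w$ is positive and $\mathbb E_wz=0$. Every non-edge lies in a component $C$ of the complement with $|C|\ge2$. For each such $C$, the set $V\setminus C$ is a separator, so $w(C)\le1-\kappa(w)$. Summing over these components,
$$\operatorname{Var}_w(z)-\mathcal E_w(z)\le\sum_Cw(C)\sum_{i\in C}w_iz_i^2\le(1-\kappa(w))\operatorname{Var}_w(z).$$
Thus $\gamma\ge\kappa$, and (6) gives equality.

(b) Let $C$ be a component of the complement with $|C|\ge2$ and $G[C]$ connected. Choose distinct non-adjacent $a,b\in C$ for which $Z=N(a)\cap N(b)$ has minimum size. Then $U=V\setminus Z$ is contained in $C$.

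We claim that $G[U]$ is connected. Otherwise, any two vertices in different components of $G[U]$ have all their common neighbors in $Z$. By minimality, both are adjacent to all of $Z$. The complement then has no edges between $U$ and $Z$, which forces $U=C$. This contradicts the connectivity of $G[C]$.

Let $\epsilon=m^2/T\le1/(2m)$. Let $u$ give priority $\epsilon$ to every vertex of $U\setminus\{a\}$ and the remainder to $a$. Cauchy–Schwarz along paths in $G[U]$ gives, for all $z$,
$$\operatorname{Var}_u(z)\le\epsilon\sum_{i\in U}(z_i-z_a)^2\le\epsilon m^2\sum_{\{i,j\}\in E(G[U])}(z_i-z_j)^2\le T\,\mathcal E_u(z).$$
Every vertex of $Z$ is adjacent to $a$, so $\tau(u)\le T$ by (3).

Let $\lfloor m/2\rfloor$ agents propose $u$, and let the others propose the analogous vector for $b$. Then $\bar w_a,\bar w_b\ge1/6$. No edge of $G[U]$ leaving $N[a]$ contains $a$ or $b$. Hence $y=\mathbf 1_{N[a]}$ has $\mathcal E_{\bar w}(y)\le m^2\epsilon^2/4$ and $\operatorname{Var}_{\bar w}(y)\ge1/36$. Inequality (2) completes the proof. $\square$

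Together with Step 1 of Theorem 4.2, this shows that no network has a worst-case exponent strictly between $1$ and $2$.

It remains to determine how much of the slowdown comes from the rule that generates the weights. For positive $w$, let $\tau^*(w)$ be the minimum of $1/(1-\lambda_2(A))$ over stochastic matrices $A$ that are reversible for $w$ and supported on $E$ and the diagonal [11]. Here $\lambda_2(A)$ is the second largest eigenvalue. All these matrices weight the objectives by the same vector $w$. Roch's duality formula [12, Proposition 1] states that
$$\frac1{\tau^*(w)}=\min\sum_iw_ir_i^2, \tag{12}$$
where the minimum is over $z_i\in\mathbb R^m$ and $r_i\ge0$ with $\operatorname{Var}_w(z)=1$ and $\|z_i-z_j\|^2\le r_i^2+r_j^2$ on every edge.

**Lemma 4.4.** Let $\tau(u)\le T$ and $K=\lceil\log_2(2T)\rceil$. Suppose that $z\in\mathbb R^m$ and $r_i\ge0$ satisfy $|z_i-z_j|\le r_i+r_j$ on every edge. Then, for all vertices $a$ and $b$,
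$$|z_a-z_b|\le r_a+r_b+8\Big(TK\sum_iu_ir_i^2\Big)^{1/2}.$$

*Proof.* See Appendix.

**Theorem 4.4.** If $\tau(u^i)\le T$ for all $i$ and $\bar w$ is positive, then
$$\tau^*(\bar w)\le50\,T\log_2(4T).$$
Conversely, for every $T\ge96$, there are such proposals on a path with $\tau^*(\bar w)\ge\frac T{864}\lfloor\log_4(T/24)\rfloor$.

*Proof.* Take a minimizer in (12) for $\bar w$, and put $s=\tau^*(\bar w)^{-1/2}$. Some proposal $u$ has $\sum_iu_ir_i^2\le s^2$. For each pair $a,b$, project $z$ onto the direction of $z_a-z_b$ and apply Lemma 4.4. This gives
$$\|z_a-z_b\|\le r_a+r_b+8s\sqrt{TK}.$$
Taking norms in $L^2(\bar w\otimes\bar w)$ yields $\sqrt2\le2s+8s\sqrt{TK}\le10s\sqrt{TK}$. Since $K\le\log_2(4T)$, the upper bound follows.

For the converse, let $n=\lfloor\log_4(T/24)\rfloor$ and take the path $0,1,\dots,2n$. Set $u_i=h2^i$ for even $i$ and $u_i=h$ for odd $i$. The normalizing constant satisfies $4^n\le1/h\le2\cdot4^n$. For any $z$,
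$$2^{i/2}|z_i-z_{2n}|\le\sum_{j=i}^{2n-1}2^{-(j-i)/2}\,2^{j/2}|z_{j+1}-z_j|.$$
Apply Young's convolution inequality, using $(1-2^{-1/2})^{-2}<12$ and $u_ju_{j+1}\ge h^22^j$:
$$\operatorname{Var}_u(z)\le h\sum_i2^i(z_i-z_{2n})^2\le12h\sum_j2^j(z_{j+1}-z_j)^2\le\frac{12}h\mathcal E_u(z).$$
Thus $\tau(u)\le24\cdot4^n\le T$.

Let $n$ agents propose $u$ and $n+1$ propose its mirror image. Under $\bar w$, each end has priority at least $1/6$, and each odd vertex has priority $h$. The vector $y_i=i/(2n)$ has variance at least $1/36$. Every edge has one odd endpoint, so every admissible $A$ satisfies
$$\sum_{\{i,j\}\in E}\bar w_iA_{ij}(y_i-y_j)^2\le\frac{nh}{(2n)^2}.$$
Therefore $\tau^*(\bar w)\ge n/(9h)\ge n4^n/9\ge nT/864$. $\square$

The factor $m$ and the squaring of $T$ are thus caused by using priorities directly as communication weights. A logarithmic loss remains under every fixed reversible choice of weights. The optimal matrix solves a semidefinite program, which requires knowledge of the graph.

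## 5 Numerical results

Two scenarios illustrate the theorems. All values come from closed-form eigenvalues, and no simulations were run.

### 5.1 First scenario

Two equal cliques are joined by a perfect matching, and a hub is adjacent to everyone. Let $\theta=1/T\in[1/2,1)$. The hub gives all priority to itself. Every other agent gives $2\theta-1$ to the hub, $1-\theta$ to itself, and $1-\theta$ to its partner. Each proposal has relaxation time at most $T$, and
$$\gamma(\bar w)=2\theta-1+\frac{6(1-\theta)}m.$$
Table 1 shows the threshold: the first two rows stay bounded, while the third grows linearly in $m$.

**Table 1.** Relaxation time of the compromise

| $T$ | $m=11$ | $m=101$ | $m=1001$ | $m\to\infty$ |
|---|---|---|---|---|
| 1.5 | 1.94 | 2.83 | 2.98 | 3 |
| 1.9 | 3.22 | 12.38 | 18.03 | 19 |
| 2 | 3.67 | 33.67 | 333.67 | $\infty$ |

### 5.2 Second scenario

On a path of four agents, two propose $(1-2/T,\,1/T,\,1/T,\,0)$ and two propose its mirror image. Each proposal has relaxation time $T$, whereas
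$$\tau(\bar w)=\frac T8\Big(T+4+\sqrt{T^2+8T-16}\Big).$$
For $T=100$, this is about $2598$, and the upper bound (7) is $2700$.

## 6 Conclusions

This paper determined how much a team can lose by averaging priorities that are individually fast. The loss is bounded independently of team size exactly when $T<2$. Otherwise, the worst relaxation time is asymptotic to $mT^2/8$. Safe networks incur no loss, and optimal weights reduce the worst case to order $T\log T$. These results concern asymptotic disagreement on a fixed graph. The exact value of $\Psi_m(T)$ for finite $m$ and a local update law attaining the order $T\log T$ remain open.

## Appendix

*Proof of Lemma 3.1.* Let $g=\gamma(\bar w)$. The projection does not increase pairwise distances, so it does not increase the seminorm $\operatorname{Var}_{\bar w}^{1/2}$. The matrix $I-L_{\bar w}$ contracts this seminorm by the factor $1-g$. The actual averaging matrix differs from it by $O(\rho^k)$ for some $\rho<1$, and $k\rho^k=o(\alpha_k)$ by Assumption 1. Since $X$ is bounded,
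$$\sigma(k+1)\le(1-g)\sigma(k)+(\Lambda+o(1))\alpha_k.$$
Dividing by $\alpha_{k+1}$ and iterating gives the bound.

For equality, let $z$ be an eigenvector for $g$ with $\mathbb E_{\bar w}z^2=1$. Take $d=1$, $f_i(x)=z_ix$, and $x(0)=0$, and first omit the projection. Stochasticity gives $\|x(k)\|_\infty=O(k)$, so
$$x(k+1)=(I-L_{\bar w})x(k)-\alpha_kz+O(k\rho^k).$$
Hence $\mathbb E_{\bar w}x(k)$ converges, and $(x(k)-\mathbb E_{\bar w}x(k))/\alpha_k\to-z/g$. The trajectory is bounded, so the projection is inactive when $X$ is a sufficiently large interval. $\square$

*Proof of Lemma 4.1.* We have $L_wz=g(z-\mathbb E_wz)$, which gives the energy identity. Subtracting coordinate $a$ from coordinate $b$ gives (4).

If $w(Z)<\kappa$, then $G-Z$ is connected, and by (1) it meets both $N[a]$ and $N[b]$. Thus every set meeting all paths from $N[a]$ to $N[b]$ has weight at least $\kappa$. The max-flow min-cut theorem with vertex capacities gives paths of total weight $\kappa$. Passing to subpaths gives (b).

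Since $F_{ij}\le w_j$ and $\sum_jF_{ij}\le w_i$, we have $\sum_jR_{ij}\le1$. The other bound is symmetric. Next,
$$\varepsilon_P=(1+z_{\mathrm{first}(P)})+(1-z_{\mathrm{last}(P)}),$$
so the capacities and (4) give $\sum_P\phi_P\varepsilon_P\le2g$. The upward steps of $P$ increase $z$ by at least $2-\varepsilon_P$ in total. Summing over paths completes (5). $\square$

*Proof of Lemma 4.2.* Each term of $S$ is the geometric mean of two nonnegative linear functions of $u$, so $S$ is concave. The upper bound is Cauchy–Schwarz.

Write $\mathcal E=\mathcal E_u(z)$, $e_{ij}=u_iu_j(z_i-z_j)^2$, and $\rho=\sqrt{\theta B(\nu)}$. By (2), $\rho^2\le\mathcal E/2$. For an edge $\{i,j\}$, the vector $y=|z-(z_i+z_j)/2|$ has $y_i=y_j$, and its other differences are no larger than those of $z$. Hence
$$\mathcal E-e_{ij}\ge\mathcal E_u(y)\ge\theta\operatorname{Var}_u(y)\ge\rho^2.$$
The vector $e$ therefore lies in the polytope given by $0\le e_{ij}\le\mathcal E-\rho^2$ and $\sum_Ee_{ij}=\mathcal E$.

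The function $S=\sum_i(\sum_{j\in N(i)}e_{ij})^{1/2}$ is concave in $e$, so it is minimized at an extreme point. If $\rho=0$, an extreme point uses one edge and has value $2\sqrt{\mathcal E}$. Otherwise it uses two edges, with values $\mathcal E-\rho^2$ and $\rho^2$. These edges share at most one vertex, so
$$S\ge\sqrt{\mathcal E}+\sqrt{\mathcal E-\rho^2}+\rho\ge2\sqrt{\mathcal E}+(2-\sqrt2)\rho.$$
The last step uses $\sqrt{\mathcal E}-\sqrt{\mathcal E-\rho^2}\le(\sqrt2-1)\rho$, valid for $\mathcal E\ge2\rho^2$. Since $2-\sqrt2=2\theta_0$, inequality (2) gives the claim. $\square$

*Proof of Lemma 4.3.* Split $\nu$ into three atoms of mass $\theta$ and a remainder of mass $h=1-3\theta$. About the point $t/3$, the atoms have first moment $0$ and second moment $\theta D$. The remainder thus has second moment $D(q-\theta)$. Since $(1+|t|/3)^2\le2D/3$, we have $\theta\le q\le\lambda^2$. Cauchy–Schwarz on the remainder gives
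$$\operatorname{Var}\xi\ge Dq-hD(q-\theta)=\theta D(3q+h)\ge2\theta.$$

For any $s$, two of the three atoms lie weakly on the same side of $s$. Their distances to $s$ differ by at least $1-|t|$. Hence $B(\nu)\ge\theta(1-|t|)^2/2$. Using $D\le8/3$,
$$\frac{H(\nu)}{\sqrt{\theta D}}\ge\sqrt{3q+h}+\frac{\sqrt3}4\theta_0(1-|t|).$$

Now $\theta<\theta_0/(1+|t|)\le\theta_0(1-|t|/2)$, and $\theta_0(1-\sqrt3/4)<0.293\cdot0.567<1/6$. Therefore
$$\theta-\frac16<\theta_0\Big(\frac{\sqrt3}4-\frac{|t|}2\Big)\le\frac{\sqrt3}4\theta_0(1-|t|).$$
It remains to show that
$$\sqrt{3q+h}+\max\{\theta-1/6,\,0\}\ge\lambda+q/\lambda\qquad\text{for }\theta\le q\le\lambda^2 .$$
By concavity in $q$, only the endpoints need checking. Recall that $\theta<1/3$.

At $q=\theta$, the square root equals $1$ and the right side equals $2/(3\lambda)$. This is at most $1$ for $\theta\le2/9$. On $[2/9,1/3]$ it is convex in $\theta$ and at most $5/6+\theta$ at both ends, because $2/\sqrt3<7/6$.

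At $q=\lambda^2$, the claim follows from
$$2\lambda-\sqrt{3-6\theta}=\frac{2(\theta-1/6)}{2\lambda+\sqrt{3-6\theta}},$$
since the denominator exceeds $2$. $\square$

*Proof of Lemma 4.4.* Let $\ell_i=z_i-r_i$ and $I_i=[z_i-r_i,\,z_i+r_i]$. If $i$ and $j$ are adjacent and $\ell_j\le\ell_i$, then
$$[\ell_j,\ell_i]\subseteq I_j. \tag{13}$$
For $1\le k\le K$, let $t_k$ be the least $t$ with $u(\ell>t)\le2^{-k}$. Then $u(\ell\ge t_k)\ge2^{-k}$. Put $t_{K+1}=\max\{t_K,\ell_a\}$, and define
$$J_k=[t_k,t_{k+1}],\qquad Q_k=\sum_ju_j|I_j\cap J_k|^2,$$
where $|\cdot|$ denotes length. Then $\sum_kQ_k\le4\sum_ju_jr_j^2$. We claim that $|J_k|^2\le4TQ_k$ for every $k\le K$.

For $k<K$, let $y_i$ be the projection of $\ell_i$ onto $J_k$. An edge contributes to $\mathcal E_u(y)$ only if its higher endpoint has $\ell_i>t_k$. By (13), $\mathcal E_u(y)\le2^{-k}Q_k$. Also $\operatorname{Var}_u(y)\ge\frac12\,2^{-k-1}|J_k|^2$. The claim follows from (2).

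For $k=K$, we may assume $\ell_a>t_K$. We have $u(N[a])\ge1/T$ by (1) and (6), and $2^{-K}\le1/(2T)$. The neighbors $j$ of $a$ with $\ell_j\le t_K$ therefore have total weight at least $1/(2T)$. Each has $J_K\subseteq I_j$ by (13), so $|J_K|^2\le2TQ_K$.

Let $\mu$ be a median of $z$ under $u$. Since $\ell\le z$, we have $t_1\le\mu$. By Cauchy–Schwarz,
$$z_a-r_a-\mu\le\sum_{k=1}^K|J_k|\le4\Big(TK\sum_ju_jr_j^2\Big)^{1/2}.$$
Apply the same bound to $-z$ at the vertex $b$, with median $-\mu$, and add. Exchanging $a$ and $b$ gives the absolute value. $\square$
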